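\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{\bf Synthetic Control without Cointegration:\\ The Nuclear Norm Halves the Order of Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Multivariate Square-root Lasso fits Synthetic Control weights for many treated units at once by minimizing the penalized nuclear norm of the residuals. We ask whether it suffers from spurious regression as least squares does. We study Gaussian panels with many more treated units than periods, in which donors and errors both have memory of order $d$, and we determine the exact order of the best attainable $\ell_1$ error for every $d\ge0$. The Lasso is inconsistent at every penalty once $d>1/2$. The Multivariate Square-root Lasso can be tuned to be consistent if and only if $d\le1$. In particular, it recovers the weights from $T$ periods of non-cointegrated random walks, at the exact rate $(\log T)^{-1/2}$, without differencing. No unitarily invariant norm succeeds beyond the unit root. For simplex weights fitted in the Schatten $p$-norm with $d>1/p$, we also find the limiting share of weight placed on irrelevant donors. It is $\min\{1,\sigma\sqrt{2k(d-1/p)}\}$, where $k$ is the number of true donors and $\sigma$ is the relative noise level.
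\end{abstract}

\section{Introduction}

The Synthetic Control method \citep{adh} represents a treated unit as a weighted average of control units, or donors. The outcomes to which it is applied are often highly persistent. If the gap between a unit and its ideal synthetic control has a unit root, then fitting the weights is a spurious regression in the sense of \citet{gn} and \citet{ph86}. The usual responses are to assume cointegration or to filter the data first.

\citet{ssa} recently proposed fitting the weights of all treated units jointly by the Multivariate Square-root Lasso, mainly to save computation. Their setting has two features that are unusual for this estimator. The observations are serially dependent, and the responses can far outnumber them: their application has 2,674 treated counties and 147 months. This suggests a question. \emph{Does fitting many units jointly through the nuclear norm change how much persistence Synthetic Control can tolerate?}

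We show that it doubles the tolerable order of integration. Our contributions are as follows.

First, we prove a finite-sample error bound for an arbitrary unknown temporal covariance $\Sigma$. Up to logarithms, the effective number of periods is $(\tr\Sigma^{1/2})^2/\tr\Sigma$. This diverges for random walks, and the bound is precise enough to give consistency in that case.

Second, we prove lower bounds that hold along the entire regularization path, for every Schatten loss between the nuclear and Frobenius norms. For the nuclear norm they match the upper bound, including logarithmic factors. They also show that the Lasso at memory $d$ does no better than the nuclear norm at memory $2d$.

Third, we describe what happens past the threshold. We obtain the exact limiting weight on irrelevant donors, and we show that no unitarily invariant norm tolerates more memory than the nuclear norm.

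For a concrete case, let all donors be independent standard random walks. Let each treated unit equal one donor plus $\sigma<1$ times a further independent walk. In the limit, the classic Synthetic Control gives the correct donor weight $1-\sigma$. When its squared loss is replaced by the nuclear norm, the average weight on the correct donor tends to one.

\section{Related Work}

\textbf{Multivariate Square-root Lasso.} The estimator is due to \citet{vs}. \citet{mol} derived error bounds for left-spherical errors and fewer responses than observations. \citet{mas20} treated a row-sparse version with i.i.d.\ errors. Neither setting includes serial correlation. The bound of \citet{ssa} allows dependence, but it divides by a curvature constant that is assumed positive. That constant is an infimum over a cone of a ratio whose numerator grows at most linearly along rays and whose denominator grows quadratically. It therefore cannot be positive, and we do not use it. The view of the nuclear norm as implicitly estimating the square root of the covariance across observations appears in \citet{mas18} and \citet{ber}. We are not aware of earlier rates that quantify the resulting gain.

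\textbf{Spurious Regression.} \citet{mm21} establish Lasso-based counterfactual analysis under cointegration, and \citet{mm22} show that least squares counterfactuals fail without it. \citet{sxx} and \citet{lx} propose new Synthetic Control estimators to address this problem. \citet{ph98} showed that many independent Wiener processes can reproduce an unrelated one, which is the mechanism behind our lower bounds. \citet{pm} showed that pooling a panel of spurious regressions consistently estimates an average coefficient. In our problem every treated unit has its own coefficients, so there is no common coefficient to average.

\textbf{Proof Techniques.} Dual certificates for nuclear norm plus $\ell_1$ programs are standard in low-rank recovery \citep{clmw,mmg}, although our error matrix has full rank. We correct our certificate with the truncation iteration of \citet{lv}. Lemma \ref{lem:hull} is a version of the fact that the convex hull of $n$ Gaussian points reaches distance of order $\sqrt{\log n}$ \citep{glu}.

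\section{Problem Setup}

There are $m\ge2$ treated units, $n\ge2$ donors and $T$ pre-treatment periods. As in \citet{ssa}, the treated outcomes $Y\in\mathbb R^{T\times m}$ and the donor outcomes $X\in\mathbb R^{T\times n}$ satisfy
\[
Y=X\Theta^*+E .
\]
We measure the error of a weight matrix by its average $\ell_1$ distance from the truth,
\[
\err(\Theta)=\frac1m\sum_{i,j}|\Theta_{ij}-\Theta^*_{ij}| .
\]
For simplex weights this is twice the average share of misplaced weight.

\begin{assumption}[Common Dynamics]\label{a:gauss}
The columns of $X$ are $N(0,\Sigma)$, the columns of $E$ are $N(0,\sigma^2\Sigma)$, and all these columns are independent. Both $\Sigma\succ0$ and $\sigma>0$ are unknown.
\end{assumption}

\begin{assumption}[Sparsity]\label{a:sparse}
$\Theta^*$ has at most $k$ nonzero entries in each column and at most $b$ in each row, where $bT\le mk$.
\end{assumption}

Let $\alpha_1\ge\dots\ge\alpha_T$ be the eigenvalues of $\Sigma^{1/2}$. Our asymptotic results use two further assumptions.

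\begin{assumption}[Memory of Order $d$]\label{a:mem}
For some scale $s_T$, the ratios $a^d\alpha_a/s_T$, $1\le a\le T$, are uniformly bounded away from zero and infinity. They tend to one whenever $a\to\infty$ and $a/T\to0$.
\end{assumption}

\begin{assumption}[Many Treated Units]\label{a:many}
As $T\to\infty$, the parameters $d\ge0$, $\sigma$ and $k$ stay fixed. Each column of $\Theta^*$ has $k$ entries equal to $1/k$. Moreover $n\ge T$, $\log(mn)=O(\log T)$, and
\begin{equation}\label{eq:many}
m/\{T(b+\log T)\}\to\infty .
\end{equation}
\end{assumption}

Assumption \ref{a:mem} is the finite-sample counterpart of the spectral pole $|\omega|^{-2d}$ of an $I(d)$ process. White noise has $d=0$. The random walk covariance $\Sigma_{st}=\min(s,t)$ has $\alpha_a^{-1}=2\sin\{(2a-1)\pi/(4T+2)\}$, so it has $d=1$. Its $d$th matrix power has order $d$. If donors are used evenly, so that $b\asymp 1+m/n$, then \eqref{eq:many} says that $m\gg T\log T$ and $n\gg T$.

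\subsection{Notations}

For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values. Thus $\|\cdot\|_{S_1}=\|\cdot\|_*$ and $\|\cdot\|_{S_2}=\|\cdot\|_F$. Entrywise norms are written $|\cdot|_1$ and $|\cdot|_\infty$. For a vector, $\|\cdot\|$ is the Euclidean norm. The support of $\Theta^*$ is $\cS$, and the support of its $j$th column $\theta_j^*$ is $\cS_j$. We put $R(\Theta)=Y-X\Theta$ and $L=\log(mn)$.

\section{Methodology}

The estimator of \citet{ssa} is
\begin{equation}\label{eq:msc}
\widehat\Theta_\lambda\in\arg\min_\Theta\ \mathcal L_\lambda(\Theta),\qquad
\mathcal L_\lambda(\Theta)=T^{-1/2}\|R(\Theta)\|_*+\lambda|\Theta|_1 .
\end{equation}
To compare losses independently of tuning, define the \emph{path} of a matrix norm $\mathsf N$ as the set of $\Theta$ for which no $\Theta'$ has both $|\Theta'|_1\le|\Theta|_1$ and $\mathsf N(R(\Theta'))<\mathsf N(R(\Theta))$. Set
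\[
e_p^*=\inf\{\err(\Theta):\Theta\text{ is on the path of }\|\cdot\|_{S_p}\},\qquad 1\le p\le 2 .
\]
The path for $p=1$ contains every $\widehat\Theta_\lambda$. The path for $p=2$ contains the unit-by-unit Lasso fits at every common penalty. A lower bound on $e_p^*$ therefore applies to every rule for choosing $\lambda$, even one that knows $\Theta^*$.

We also consider the tuning-free estimator $\widetilde\Theta_p$, defined as any minimizer of $\|R(\Theta)\|_{S_p}$ over matrices whose columns are probability vectors. For $p=2$ it is the classic Synthetic Control.

The following heuristic explains the results, but is not used in the proofs. We have
\[
2\|R\|_*=\inf_{S\succ0}\{\tr(R^\top S^{-1}R)+\tr S\},
\]
with optimum $S=(RR^\top)^{1/2}$. When $m\gg T$ and $R\approx E$, this $S$ is nearly proportional to $\Sigma^{1/2}$. The estimator then behaves like a Lasso on data filtered by $\Sigma^{-1/4}$. The filtered data have covariance $\Sigma^{1/2}$, which has memory $d/2$.

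\section{Statistical Guarantees}

Our first result holds for every $\Sigma$. The levels $K_a$ in its statement are a device of the analysis and do not enter the estimator.

\begin{thm}[Estimation Error]\label{t:upper}
There are absolute constants $C_0,C$ with the following property. Let Assumptions \ref{a:gauss} and \ref{a:sparse} hold, with $m\ge C_0kTL$. Fix $K_1,\dots,K_T\in[1,\infty]$ and put
\begin{equation}\label{eq:h}
h^2=\min\Big\{\sum_a\alpha_a^2K_a^2,\ \|\alpha\|_2^2+\alpha_1^2L\Big\}.
\end{equation}
With probability at least $1-C/(mn)$, for every $\lambda$ such that $\Lambda=\lambda\sqrt{mT}$ satisfies $C_0h\sqrt L\le\Lambda\le\|\alpha\|_1/(C_0k)$, and every $\Theta$ with $\mathcal L_\lambda(\Theta)\le\mathcal L_\lambda(\Theta^*)$,
\[
\err(\Theta)\le C\sigma\Big\{\frac{k^2\Lambda}{\|\alpha\|_1}+\frac1\Lambda\sum_a\alpha_ae^{-K_a^2/4}\Big\}.
\]
\end{thm}

With $K_a=\infty$ and the smallest allowed penalty, the bound is at most $C\sigma k^2L/\sqrt r$, where
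\[
r=\|\alpha\|_1^2/\|\alpha\|_2^2=(\tr\Sigma^{1/2})^2/\tr\Sigma .
\]
Random walks have $r\asymp\log^2T$, so this choice just fails to give consistency. Finite levels $K_a$ close the gap. Define
\[
\rho_T(x)=\begin{cases}
\sqrt{\log T/T},&0\le x<1/2,\\
T^{x-1}\log T,&1/2\le x<1,\\
1/\sqrt{\log T},&x=1,\\
1,&x>1 .
\end{cases}
\]

\begin{coro}\label{c:rate}
Let Assumptions \ref{a:gauss}--\ref{a:many} hold with $d\le1$. Then $\err(\widehat\Theta_\lambda)=O_p(\rho_T(d))$ for a penalty $\lambda$ that does not depend on $\sigma$. Also $\err(\widetilde\Theta_1)=O_p(\rho_T(d))$.
\end{coro}

The second statement requires no tuning and no knowledge of $d$. It remains true if an arbitrary common time trend is added to all units, since such a trend cancels under simplex weights.

\begin{thm}[Lower Bound for Every Penalty]\label{t:lower}
Under Assumptions \ref{a:gauss}--\ref{a:many}, for each $p\in[1,2]$ we have $\rho_T(pd)/e_p^*=O_p(1)$.
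\end{thm}

The zero matrix is on every path, so $e_1^*\le1$. Together with Corollary \ref{c:rate} and Theorem \ref{t:lower}, this gives, in probability and for every $d\ge0$,
\[
e_1^*\asymp\rho_T(d),\qquad\text{whereas}\qquad e_2^*\gtrsim\rho_T(2d).
\]
The nuclear norm thus beats the best-tuned Lasso by a power of $T$ whenever $1/4<d<1$. For $1/2<d\le1$ it is consistent and the Lasso is not.

The next result quantifies the failure beyond the threshold.

\begin{thm}[Weight on Irrelevant Donors]\label{t:limit}
Let Assumptions \ref{a:gauss}--\ref{a:many} hold, let $p\in[1,2]$, and suppose that $\nu=2(d-1/p)>0$. Then
\begin{align}
\frac1m\big|(\widetilde\Theta_p)_{\cS^c}\big|_1&=\min\{1,\sigma\sqrt{k\nu}\}+o_p(1),\label{eq:share}\\
e_p^*&\ge\min\Big\{1,\frac{2\sigma\sqrt{k\nu(1+2\nu)}}{1+\nu}\Big\}-o_p(1).\label{eq:floor}
\end{align}
For $p=2$, neither \eqref{eq:many} nor the bound on $b$ is needed, and $m=1$ is allowed.
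\end{thm}

Taking $p=2$ and $d=k=1$ in \eqref{eq:share} gives the weight $1-\sigma$ quoted in the introduction. Finally, no other unitarily invariant norm gets past the unit root.

\begin{thm}[The Unit Root Is the Frontier]\label{t:all}
Let Assumptions \ref{a:gauss}--\ref{a:many} hold with $d>1$. There is a constant $c_0\in(0,1/2)$ such that the following holds with probability tending to one. Some $\Theta'$ with $\Theta'_\cS=0$ and $|\Theta'|_1=m/2$ satisfies
\[
\mathsf N(R(\Theta'))<\mathsf N(R(\Theta))
\]
for every unitarily invariant norm $\mathsf N$ and every $\Theta$ with $\err(\Theta)\le c_0$. Consequently, the path of no such norm contains a point with error at most $c_0$.
\end{thm}

\section{Discussion}

The nuclear norm was brought to Synthetic Control mainly for speed. With many treated units it also has a statistical benefit: it moves the onset of spurious regression from $d=1/2$ to $d=1$, the largest value available to a unitarily invariant norm.

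These results compare losses applied to unfiltered data, and they are not minimax statements. An analyst who knows $\Sigma$ can whiten the panel and obtain the rate $\rho_T(0)$. The results also concern the weights in $\ell_1$. Spurious weight that is spread thinly can be small in $\ell_2$ \citep[compare][]{wdy}, and we make no claim about forecast or treatment effect errors. At the unit root the convergence is logarithmic, and the limit in Theorem \ref{t:limit} is driven by $\log n$, so both may be approached slowly. We have not optimized the dependence on $k$ in Theorem \ref{t:upper}. Heterogeneous dynamics, common factors with unequal loadings, and the regime $m\le T$ remain open.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proofs}

All our losses are invariant under rotations of the time axis. We may therefore take
\[
X=AG,\qquad E=\sigma AW,\qquad A=\operatorname{diag}(\alpha),
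\]
where $G$ and $W$ are independent standard Gaussian matrices with columns $g_i$ and $w_j$. Under Assumption \ref{a:mem} we rescale so that $s_T=1$, which only rescales $\lambda$. Given levels $K_a$, let $\bar W$ be $W$ with the entries of row $a$ clipped to $[-K_a,K_a]$, and put $\bar E=\sigma A\bar W$. With $\varphi$ the standard normal density,
\begin{equation}\label{eq:clip}
\Mean(W_{aj}-\bar W_{aj})^2=2\int_0^\infty t^2\varphi(K_a+t)\,dt\le e^{-K_a^2/2}.
\end{equation}

Constants $c,C$ are absolute in the proof of Theorem \ref{t:upper} and in Lemmas \ref{lem:score} and \ref{lem:cert}. Elsewhere they may depend on the fixed parameters. The auxiliary lemmas are in Section \ref{s:aux}. Besides Gaussian concentration and Bernstein's inequality, we use the following standard facts \citep{ver,tro,bha}.
\begin{itemize}
\item[(F1)] A $T\times q$ matrix with independent, centered, unit-variance, $C$-subgaussian entries has norm at most $C(\sqrt T+\sqrt q+t)$ and $T$th singular value at least $\sqrt q-C(\sqrt T+t)$, with probability at least $1-4e^{-t^2}$.
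\item[(F2)] If $G$ is standard Gaussian with $T$ rows and $B$ is fixed, then $\|GB\|\le\|B\|_F+(\sqrt T+t)\|B\|$ with probability at least $1-e^{-t^2/2}$.
\item[(F3)] A sum of independent positive semidefinite $q\times q$ matrices of norm at most $B$, whose mean has norm at most $\mu$, has norm at most $\max(e^2\mu,Bt)$ with probability at least $1-qe^{-t}$.
\item[(F4)] For $0\le t\le1$, the map $S\mapsto S^t$ is operator increasing, $S\mapsto S^{-t}$ is operator decreasing, and $\tr S^t$ is concave. For $1\le p\le2$, $\|B\|_{S_p}^p$ is at most the sum of the $p$th powers of the row norms of $B$.
\end{itemize}

\subsection{Proof of Theorem \ref{t:upper}}

We may assume that the range for $\Lambda$ is nonempty. Since $h\ge\|\alpha\|_2$, this gives $r\ge C_0^4k^2L$. We work on the events of Lemma \ref{lem:score}, with $p=1$, and Lemma \ref{lem:cert}.

Put $\lambda'=\Lambda/\sqrt m$, $\Delta=\Theta-\Theta^*$ and $\zeta=\|E-\bar E\|_*$. The inequality $\mathcal L_\lambda(\Theta)\le\mathcal L_\lambda(\Theta^*)$ implies
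\begin{equation}\label{eq:basic}
\|\bar E-X\Delta\|_*\le\|\bar E\|_*+2\zeta+\lambda'(|\Delta_\cS|_1-|\Delta_{\cS^c}|_1).
\end{equation}
The polar factor $\bar Q=(\bar E\bar E^\top)^{-1/2}\bar E$ satisfies $\bar Q\bar Q^\top=I$ and $\langle\bar Q,\bar E\rangle=\|\bar E\|_*$. By Lemma \ref{lem:score}(iii), $|X^\top\bar Q|_\infty\le Ch\sqrt{L/m}\le\lambda'/4$.

Let $Z$ be given by Lemma \ref{lem:cert} for $\Xi=\operatorname{sign}(\Delta_\cS)$, and set $Q=\bar Q-2\lambda'Z$. Since $Z\bar W^\top=0$, we have $\langle Z,\bar E\rangle=0$ and $QQ^\top=I+4\lambda'^2ZZ^\top$. Hence $\chi=\|Q\|$ obeys
\[
0\le\chi-1\le2\lambda'^2\|Z\|^2\le Ck^2\Lambda^2/\|\alpha\|_1^2\le1/4 .
\]
By duality and the two entrywise bounds,
\[
\chi\|\bar E-X\Delta\|_*\ge\langle Q,\bar E-X\Delta\rangle\ge\|\bar E\|_*+\tfrac32\lambda'|\Delta_\cS|_1-\tfrac12\lambda'|\Delta_{\cS^c}|_1 .
\]
Combining this with \eqref{eq:basic} yields
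\begin{equation}\label{eq:final}
\tfrac14\lambda'|\Delta|_1\le(\chi-1)\|\bar E\|_*+3\zeta .
\end{equation}
Here $\|\bar E\|_*\le\sigma\|\alpha\|_1\|\bar W\|\le C\sigma\sqrt m\|\alpha\|_1$. Also $\zeta/\sigma\le\sum_a\alpha_a\|W_{a\cdot}-\bar W_{a\cdot}\|$, and the right side is an $\|\alpha\|_2$-Lipschitz function of $W$. By \eqref{eq:clip} and Gaussian concentration, with probability at least $1-1/(mn)$,
\[
\zeta\le\sigma\sqrt m\sum_a\alpha_ae^{-K_a^2/4}+C\sigma\|\alpha\|_2\sqrt L .
\]
Divide \eqref{eq:final} by $\lambda'm=\Lambda\sqrt m$. The last term above contributes at most $C\sigma/\sqrt m$. This is absorbed in the stated bound, because $\Lambda/\|\alpha\|_1\ge T^{-1/2}\ge m^{-1/2}$. \eop

\subsection{Proof of Corollary \ref{c:rate}}

We have $L\asymp\log T$. Take $\Lambda=C_0h\sqrt L$. For $d<1$ let $K_a=\infty$. Then $\|\alpha\|_1\asymp T^{1-d}$, while $h\asymp T^{1/2-d}$ if $d<1/2$ and $h\asymp\sqrt L$ otherwise. For $d=1$ let $K_a^2=1+4\log a$. Then $\|\alpha\|_1\asymp\log T$, $h\asymp1$ and $\sum_a\alpha_ae^{-K_a^2/4}\le C$.

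In each case $\Lambda=o(\|\alpha\|_1)$, and Theorem \ref{t:upper} gives the bound $C\rho_T(d)$. It also applies to $\widetilde\Theta_1$, since $\Theta^*$ is feasible for that problem and $|\widetilde\Theta_1|_1=|\Theta^*|_1$. \eop

\subsection{Proof of Theorem \ref{t:lower}}

Let $x=pd$. The case $x>1$ follows from \eqref{eq:floor}, which is proved independently below. So assume $x\le1$. Put $\beta_a=\alpha_a^p\asymp a^{-x}$ and
\[
F(R)=\frac{\sigma^2m}{p}\tr\Big\{\Big(\frac{RR^\top}{\sigma^2m}\Big)^{p/2}\Big\}.
\]
This is an increasing function of $\|R\|_{S_p}$. It is convex in $R$ and concave in $RR^\top$, and its gradient at $\bar E$ is $M\bar E$, with $M$ as in Lemma \ref{lem:score}. On the event of that lemma, for all $H$,
\begin{equation}\label{eq:sand}
0\le F(\bar E+H)-F(\bar E)-\langle M\bar E,H\rangle\le\tfrac12\tr(H^\top MH)\le C\|A^{p/2-1}H\|_F^2 .
\end{equation}

\emph{Step 1: matrices near the truth improve the fit little.} Use the left inequality in \eqref{eq:sand} with $H=R(\Theta)-\bar E$ and the right one with $H=E-\bar E$. By Lemma \ref{lem:score}(iii), for every $\Theta$,
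\begin{equation}\label{eq:near}
F(E)-F(R(\Theta))\le C\|A^{p/2}(W-\bar W)\|_F^2+Cmh_p\sqrt L\,\err(\Theta).
\end{equation}

\emph{Step 2: irrelevant donors improve it more.} In this step we take $K_a=\infty$. Let $h_*=\sqrt L$ if $1/2<x<1$, and $h_*=\|\beta\|_2$ otherwise. Then
\[
\rho_T(x)\asymp h_*\sqrt L/\|\beta\|_1,\qquad \|\beta\|_2\le Ch_* .
\]
Let $J=\{j:\|A^pw_j\|\ge ch_*\}$ for a small $c$, and let $f=|J|/m$. If $x\le1/2$ or $x=1$, the Paley--Zygmund inequality and the law of large numbers give $f\ge c$ with probability tending to one. If $1/2<x<1$, the Gaussian tail of $W_{1j}$ similarly gives $f\ge T^{-(1-x)/2}$. As $n\ge T$, in all cases
\begin{equation}\label{eq:f}
(L+n^{-1/4}\|\beta\|_1)/f\le C\|\beta\|_1 .
\end{equation}
Condition on $W$, and put $q_j=AMAw_j$, so that $\|q_j\|\asymp\|A^pw_j\|$. For $j\in J$, let $\gamma_j$ be given by Lemma \ref{lem:hull} with $\delta=1/4$ and target $u_j=\sqrt{\log n}\,q_j/\|q_j\|$. For $j\notin J$ put $\gamma_j=0$. With $\Gamma=(\gamma_j)$ and $0<t<1/2$, define
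\[
\Delta'=-2t\Theta^*+(t/f)\Gamma,\qquad\Theta'=\Theta^*+\Delta',\qquad\text{so that}\quad|\Theta'|_1=(1-t)m .
\]
The linear gain is
\[
\frac{\langle ME,X\Delta'\rangle}{\sigma t}=\frac1f\sum_{j\in J}\Big\{\sqrt{\log n}\,\|q_j\|+q_j^\top(G\gamma_j-u_j)\Big\}-2\sum_jq_j^\top G\theta_j^* .
\]
The second term in braces has conditional mean absolute value at most $n^{-1/8}\|q_j\|$. That of the last sum is at most $\sum_j\|q_j\|=O_p(mh_*)$. So the right side is at least $cmh_*\sqrt L$ with probability tending to one. For the quadratic cost, \eqref{eq:f} gives
\[
\Mean\big(\|A^{p/2}G\Delta'\|_F^2\mid W\big)\le Ct^2m\big\{\|\beta\|_1+(L+n^{-1/4}\|\beta\|_1)/f\big\}\le Ct^2m\|\beta\|_1 .
\]
Fix $\varepsilon>0$ and take $t=c_\varepsilon\rho_T(x)$ with $c_\varepsilon$ small. By \eqref{eq:sand} and Markov's inequality, with probability at least $1-\varepsilon-o(1)$,
\begin{equation}\label{eq:gain}
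F(E)-F(R(\Theta'))\ge ctmh_*\sqrt L .
\end{equation}

\emph{Step 3: comparison.} Suppose that $\Theta$ is on the path and $\err(\Theta)\le t$. Then $|\Theta|_1\ge|\Theta'|_1$, so $F(R(\Theta))\le F(R(\Theta'))$. From \eqref{eq:near} and \eqref{eq:gain},
\[
cth_*\sqrt L\le Cm^{-1}\|A^{p/2}(W-\bar W)\|_F^2+Ch_p\sqrt L\,\err(\Theta),
\]
where the levels in Step 1 are still ours to choose.

If $x<1$, take $K_a=\infty$. Then $h_p\asymp h_*$, and $\err(\Theta)\ge ct$.

If $x=1$, the left side is at least a positive constant depending on $\varepsilon$. Take $K_a^2=K^2+4\log a$. By \eqref{eq:clip}, the first term on the right has mean at most $Ce^{-K^2/2}$. For a large constant $K=K(\varepsilon)$, it is less than half the left side with probability at least $1-\varepsilon$. Since $h_p\le CK$, we obtain $\err(\Theta)\ge ct/K$.

Thus $e_p^*\ge c'_\varepsilon\rho_T(x)$ with probability at least $1-2\varepsilon-o(1)$. \eop

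\subsection{Proof of Theorem \ref{t:limit}}

Summarize $\Theta$ by its shortfall on the true donors and its weight on the others,
\[
z(\Theta)=\big(1-|\Theta_\cS|_1/m,\ |\Theta_{\cS^c}|_1/m\big).
\]
If $z(\Theta)=(\eta,\xi)$, then $|\Theta|_1/m=1-\eta+\xi$, which we call the \emph{mass} of $(\eta,\xi)$. Also $\err(\Theta)\ge|\eta|+\xi$. Define
\[
\Psi(\eta,\xi)=(\sigma^2+\eta_+^2/k)^{(1+\nu)/2}\,\xi^{-\nu},\qquad\Psi(\eta,0)=\infty .
\]
We show that $\Psi$ is the limit of the normalized best fit with a given summary.

\emph{Step 1: a shrinkage profile.} For $s>0$, let $v(s)=\min(1,s^{-d})$ if $p=1$. If $p>1$, let $v(s)\in(0,1)$ solve $v=s^{-pd}(1-v)^{p-1}$. With $1/p+1/p'=1$,
\[
\{s^{-d}(1-v)\}^p=v(1-v),\qquad
s^dv=\begin{cases}\{v(1-v)\}^{1/p'},&p>1,\\ \min(s^d,1),&p=1.\end{cases}
\]
The function $v$ is nonincreasing and integrable. Put $\mu_1=\int v$, $\mu_2=\int v^2$ and $\mu=\mu_1-\mu_2$. For $0<t<1$, the set $\{v>t\}$ has length $t^{-1/(pd)}(1-t)^{(p-1)/(pd)}$. Hence, in terms of the beta function, $\mu_1=\mathrm B(a_0,b_0)$ and $\mu_2=2\mathrm B(a_0+1,b_0)$, where $a_0=1-1/(pd)$ and $b_0=1+(p-1)/(pd)$. So $\mu_2/\mu_1=2a_0/(a_0+b_0)=\nu/(1+\nu)$, that is,
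\[
\mu_1=(1+\nu)\mu,\qquad\mu_2=\nu\mu .
\]
For $\omega\asymp\log T$, let $V$ be diagonal with entries $v(a/\omega)1\{a\le\sqrt T\}$. Assumption \ref{a:mem} and Riemann sums give
\begin{equation}\label{eq:riem}
\begin{gathered}
\tr V\sim\omega\mu_1,\qquad\tr V^2\sim\omega\mu_2,\\
\|A(I-V)\|_{S_p}\sim(\mu\omega)^{1/p}\omega^{-d},\qquad\|A^{-1}V\|_{S_{p'}}\sim(\mu\omega)^{1/p'}\omega^{d}.
\end{gathered}
\end{equation}
Indeed, $a^d\alpha_a\to1$ uniformly on $\sqrt\omega\le a\le\sqrt T$, and the other indices contribute negligibly. We also have $\|A(I-V)\|\le C\omega^{-d}$ and $\|A^{-1}V\|\le C\omega^d$.

Fix $(\eta,\xi)\in[0,1]\times(0,\infty)$. Put
\[
\tau^2=\sigma^2+\eta^2/k,\qquad \ell=2\log n,\qquad c_T=\sqrt m\,\mu^{1/p}(\mu_2/\ell)^{\nu/2}.
\]
The matrix $\mathbf y=\sigma W+\eta G\Theta^*$ has columns $y_j\sim N(0,\tau^2I)$. Since $\|\Theta^*\|^2\le b$, (F2) and \eqref{eq:many} give $\|\mathbf y\|\le(1+o_p(1))\tau\sqrt m$. Therefore
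\begin{equation}\label{eq:Dy}
\|D\mathbf y\|_{S_q}\le(1+o_p(1))\tau\sqrt m\,\|D\|_{S_q}
\end{equation}
for $(D,q)=(A(I-V),p)$ and $(D,q)=(A^{-1}V,p')$.

If $p=2$, both matrices have $\|D\|/\|D\|_F\to0$. Each $\|Dy_j\|^2/(\tau^2\|D\|_F^2)$ then tends to one in mean square, so \eqref{eq:Dy} holds for all $m$ and $b$. The conditions on $m$ and $b$ are used nowhere else in this proof.

\emph{Step 2: a lower bound on the loss.} Choose $\omega$ by $\tau^2\omega\mu_2=\xi^2\ell$. For each $j$,
\begin{gather*}
y_j^\top Vw_j=\sigma\omega\mu_1+o_p(\omega),\qquad y_j^\top Vg_i=\eta\omega\mu_1/k+o_p(\omega)\quad(i\in\cS_j),\\
\max_{i\notin\cS_j}|y_j^\top Vg_i|\le\tau^2\omega\mu_2/\xi+o_p(\omega).
\end{gather*}
The first two relations hold because the variances are $O(\omega)$. For the third, $y_j$ is independent of the $g_i$ with $i\notin\cS_j$. So with probability tending to one the maximum is at most $\sqrt\ell\,\|Vy_j\|$, and $\|Vy_j\|^2=\tau^2\omega\mu_2+o_p(\omega)$.

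Call $j$ good if all these remainders are bounded by $\varepsilon_T\omega$, where $\varepsilon_T\to0$ slowly enough that each $j$ is good with probability tending to one. By Markov's inequality, a fraction $1-o_p(1)$ of the columns are good. Let $Q$ be $A^{-1}V\mathbf y$ with the other columns set to zero.

Column $j$ of $R(\Theta)$ is $A(\sigma w_j+G\theta_j^*-G\theta_j)$. Hence, uniformly over $\Theta$ with $|\Theta|_1\le Cm$, and writing $z(\Theta)=(\eta',\xi')$,
\[
\frac{\langle Q,R(\Theta)\rangle}{m\omega}\ge\mu_1\Big(\sigma^2+\frac{\eta\eta'}k\Big)-\mu_2\tau^2\frac{\xi'}\xi-o_p(1).
\]
Here the sums of $|\Theta_{ij}|$ have been extended from the good columns to all columns, which is allowed because their coefficients are nonpositive. Deleting columns does not increase a Schatten norm. So H\"older's inequality, \eqref{eq:riem} and \eqref{eq:Dy} give, with the same uniformity,
\begin{equation}\label{eq:plane}
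\frac{\|R(\Theta)\|_{S_p}}{c_T}\ge\tau^{\nu-1}\xi^{-\nu}\Big\{(1+\nu)\Big(\sigma^2+\frac{\eta\eta'}k\Big)-\nu\tau^2\frac{\xi'}\xi\Big\}-o_p(1).
\end{equation}
The main term is affine in $(\eta',\xi')$. If $\xi'>0$, it equals $\Psi(\eta',\xi')$ for the choice $(\eta,\xi)=(\eta'_+,\xi')$. If $\xi'=0$, it is arbitrarily large for $\eta=0$ and $\xi$ small.

\emph{Step 3: a matching construction.} Fix $\delta\in(0,1/3)$, and now choose $\omega$ by $\tau^2\omega\mu_2=(1-3\delta)\xi^2\ell$. Let $u_j=Vy_j/\xi$ if this vector has squared norm at most $(1-2\delta)\ell$, and let $u_j=0$ otherwise. By Gaussian concentration, the second case has probability at most $n^{-c}$.

Apply Lemma \ref{lem:hull} to $u_j$, conditionally on $y_j$, to obtain $\gamma_j$. Put $\Gamma=(\gamma_j)$ and $\Theta'=(1-\eta)\Theta^*+\xi\Gamma$. This matrix is nonnegative, its columns sum to $1-\eta+\xi$, and
\begin{equation}\label{eq:comp}
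R(\Theta')=A(I-V)\mathbf y+A\Upsilon,\qquad\Upsilon=V\mathbf y-\xi G\Gamma,\qquad\Mean\Upsilon_{aj}^2\le Cn^{-c}.
\end{equation}
Since $\sum_a\alpha_a^p\le C$, (F4) gives $\|A\Upsilon\|_{S_p}=O_p(\sqrt m\,n^{-c/2})$. By \eqref{eq:riem} and \eqref{eq:Dy},
\begin{equation}\label{eq:attain}
\|R(\Theta')\|_{S_p}/c_T\le(1-3\delta)^{-\nu/2}\Psi(\eta,\xi)+o_p(1).
\end{equation}

\emph{Step 4: conclusion.} Suppose that $z\in(-\infty,1]\times[0,\infty)$ and $z'\in[0,1]\times(0,\infty)$ satisfy $\Psi(z')<\Psi(z)$. Use \eqref{eq:plane} at $z$, and \eqref{eq:attain} at $z'$ with $\delta$ small. With probability tending to one, the matrix constructed for $z'$ then has strictly smaller loss than every $\Theta$ whose summary lies in a fixed neighborhood of $z$. By taking a finite subcover, we can treat all $z$ in a compact set at once.

Simplex matrices have summaries $(\xi,\xi)$ with $0\le\xi\le1$. The derivative of $\Psi(\xi,\xi)$ has the sign of $\xi^2-k\nu\sigma^2$. Its unique minimizer is therefore $\xi^*=\min\{1,\sigma\sqrt{k\nu}\}$. The matrix constructed for $(\xi^*,\xi^*)$ is a simplex matrix. This excludes summaries with $|\xi-\xi^*|\ge\varepsilon$, for any fixed $\varepsilon>0$, and proves \eqref{eq:share}.

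For \eqref{eq:floor}, fix $e_0$ smaller than the stated constant, and consider the compact set $\{\xi\ge0,\ |\eta|+\xi\le e_0\}$. It suffices to find, for each $z=(\eta,\xi)$ in this set, a point $z'$ with strictly smaller mass and strictly smaller $\Psi$. If $\xi=0$, take $z'=(1,(1-\eta)/2)$. If $\xi>0$, the derivative of $\log\Psi$ at $(\eta_+,\xi)$ in direction $(1,1)$ is
\[
\frac{(1+\nu)\eta_+}{k\sigma^2+\eta_+^2}-\frac\nu\xi .
\]
If this were nonnegative, we would have $\eta>0$ and
\[
\eta+\xi\ge\frac{(1+2\nu)\eta+\nu k\sigma^2/\eta}{1+\nu}\ge\frac{2\sigma\sqrt{k\nu(1+2\nu)}}{1+\nu}>e_0 .
\]
So it is negative, and $z'=(\eta_++t,\ \xi+t-t^2)$ works for small $t>0$. \eop

\subsection{Proof of Theorem \ref{t:all}}

Write $\|R\|_{(l)}$ for the sum of the $l$ largest singular values of $R$. All statements below hold with probability tending to one. Let $\Theta'$ be the matrix of Step 3 above, with $p=1$, $(\eta,\xi)=(1,1/2)$ and $\delta=1/4$. Bounding both the operator norm and the nuclear norm in \eqref{eq:comp} gives
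\[
\|R(\Theta')\|_{(l)}\le C\sqrt m\,\ell^{-d}\min(l,\ell)\qquad\text{for all }l .
\]
Let $q=\lceil\varepsilon\ell\rceil$ for a constant $\varepsilon\in(0,1)$, and let $P$ project onto the coordinates $q<a\le2q$. The constants below do not depend on $\varepsilon$. Each column satisfies
\[
w_j^\top PAw_j\ge cq^{1-d},\qquad\max_i|g_i^\top PAw_j|\le C\sqrt{\ell q}\,q^{-d}
\]
with probability tending to one, so at least half of the columns do. Let $Q$ be $PW$ with the other columns set to zero. Then $Q$ has rank at most $q$ and norm at most $2\sqrt m$. For every $\Theta$,
\[
2\sqrt m\,\|R(\Theta)\|_{(q)}\ge\langle Q,R(\Theta)\rangle\ge mq^{1-d}\{c-C\varepsilon^{-1/2}\err(\Theta)\}.
\]
Let $c_0$ be a small multiple of $\sqrt\varepsilon$. If $\err(\Theta)\le c_0$, then for all $l$,
\[
\|R(\Theta)\|_{(l)}\ge c\sqrt m\,q^{-d}\min(l,q)\ge c\,\varepsilon^{1-d}\sqrt m\,\ell^{-d}\min(l,\ell).
\]
Because $d>1$, this exceeds $2\|R(\Theta')\|_{(l)}$ when $\varepsilon$ is small. By the Ky Fan dominance theorem \citep{bha}, an inequality that holds for all the norms $\|\cdot\|_{(l)}$ holds for every unitarily invariant norm. Finally, $|\Theta|_1\ge(1-c_0)m\ge|\Theta'|_1$, so $\Theta$ is on no path. \eop

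\subsection{Auxiliary Results}\label{s:aux}

\begin{lemma}\label{lem:score}
Let $p\in[1,2]$ and $m\ge C(T+L)$. Put $M=(A\bar W\bar W^\top A/m)^{p/2-1}$, and define $h_p$ by \eqref{eq:h} with $\alpha_a^p$ in place of $\alpha_a$. With probability at least $1-C/(mn)$:
\begin{itemize}
\item[(i)] $cmI\preceq\bar W\bar W^\top\preceq CmI$;
\item[(ii)] $M\preceq CA^{p-2}$, and $\|AMAw\|\asymp\|A^pw\|$ for all $w$;
\item[(iii)] $|X^\top MA\bar W|_\infty\le Ch_p\sqrt L$.
\end{itemize}
\end{lemma}

\textbf{Proof:} The entries of $\bar W$ are independent, symmetric and subgaussian, with variances in $[c,1]$. So (i) follows from (F1).

Let $\widehat\Sigma=A\bar W\bar W^\top A/m$. By (i), $\widehat\Sigma\asymp A^2$ in the semidefinite order. By (F4), $M\preceq CA^{p-2}$ and
\[
MA^2M\asymp M\widehat\Sigma M=\widehat\Sigma^{p-1}\asymp A^{2p-2}.
\]
This proves (ii).

Since $|\bar W_{aj}|\le\min(K_a,|W_{aj}|)$, Gaussian concentration gives $\max_j\|A^p\bar w_j\|\le Ch_p$. Given $W$, entry $(i,j)$ of the matrix in (iii) is centered Gaussian with standard deviation $\|AMA\bar w_j\|\le Ch_p$. A union bound completes the proof. \eop

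\begin{lemma}\label{lem:cert}
Let Assumption \ref{a:sparse} hold, with $r\ge C_1k^2L$ and $m\ge C_1kTL$ for a large absolute constant $C_1$. With probability at least $1-C/(mn)$, every $\Xi$ supported on $\cS$ with $|\Xi|_\infty\le1$ admits a matrix $Z\in\mathbb R^{T\times m}$ such that
\[
Z\bar W^\top=0,\qquad|X^\top Z-\Xi|_\infty\le1/8,\qquad\|Z\|\le Ck\sqrt m/\|\alpha\|_1 .
\]
\end{lemma}

\textbf{Proof:} Note that $T\ge r\ge C_1L$. Each random event below has probability at least $1-C/(mn)$, and none depends on $\Xi$.

\emph{Step 1: a first candidate.} Let $\Pi$ project onto the coordinates with $\alpha_a\le2\|\alpha\|_1/r$. The remaining $\alpha_a$ sum to at most $r\|\alpha\|_2^2/(2\|\alpha\|_1)=\|\alpha\|_1/2$. Hence $\kappa=\tr(A\Pi)\ge\|\alpha\|_1/2$, and $\Omega=A\Pi/\kappa$ has trace one and norm at most $4/r$.

Put $\Phi=\Omega^{1/2}G$, with columns $\phi_i$. Bernstein's inequality gives
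\begin{equation}\label{eq:coh}
|\Phi^\top\Phi-I|_\infty\le C\sqrt{L/r}\le1/(16k).
\end{equation}
Let $Z_0=\Pi G\Xi$. Then $X^\top Z_0/\kappa=\Phi^\top\Phi\Xi$, which is within $1/16$ of $\Xi$ in every entry.

Let $b_i\le b$ be the number of elements of $\cS$ in row $i$. By (F2),
\[
\Big\|\sum_ib_ig_ig_i^\top\Big\|\le C(mk+bT)\le Cmk .
\]
For any unit vector $u$, Cauchy--Schwarz gives $\|u^\top G\Xi\|^2\le k\sum_ib_i(u^\top g_i)^2$. Thus $\|Z_0\|\le Ck\sqrt m$.

\emph{Step 2: the candidate is nearly orthogonal to the errors.} Put $H_j=\sum_{i\in\cS_j}\phi_i\phi_i^\top$. By \eqref{eq:coh}, $\|H_j\|\le2$, and by Step 1, $\|\sum_jH_j\|\le Cmk/r$. Given $G$, the matrices
\[
H_j\otimes\bar w_j\bar w_j^\top\,1\{\|w_j\|^2\le4T\}
\]
are independent and have norm at most $8T$. Their means sum to at most $(\sum_jH_j)\otimes I$. All the indicators equal one with probability at least $1-me^{-T/2}$. By (F3),
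\[
\Big\|\sum_{(i,j)\in\cS}(\phi_i\otimes\bar w_j)(\phi_i\otimes\bar w_j)^\top\Big\|\le C(mk/r+TL).
\]
Since $\Phi\Xi\bar W^\top=\sum_{\cS}\Xi_{ij}\phi_i\bar w_j^\top$ and $\|\Xi\|_F^2\le mk$, it follows that $\|\Phi\Xi\bar W^\top\|_F^2\le Cm^2/C_1$.

The matrix $U=\bar W^\top(\bar W\bar W^\top)^{-1/2}$ has orthonormal columns. By Lemma \ref{lem:score}(i), $B_0=Z_0U$ satisfies
\begin{equation}\label{eq:B0}
\|\Omega^{1/2}B_0\|_F\le C\sqrt{m/C_1}.
\end{equation}

\emph{Step 3: a correction spread evenly over the columns.} Let $P_J$ project onto the coordinates in $J\subset\{1,\dots,m\}$. By (F1) and a union bound, for a small absolute constant $\delta$ and all $|J|\le\delta m$,
\[
\|U^\top P_JU\|\le C\|\bar WP_J\|^2/m\le C\{T/m+\delta\log(e/\delta)\}\le1/2 .
\]
Given $B_t$, let $J_t$ index the columns of $\Omega^{1/2}B_tU^\top$ whose norm exceeds $\|\Omega^{1/2}B_t\|_F/\sqrt{\delta m}$. Then $|J_t|\le\delta m$. Define
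\[
B_{t+1}=B_tU^\top P_{J_t}U,\qquad Z_1=\sum_{t\ge0}B_tU^\top(I-P_{J_t}).
\]
Both $\|B_t\|$ and $\|\Omega^{1/2}B_t\|_F$ at least halve at each step. Consequently
\[
Z_1U=\sum_t(B_t-B_{t+1})=B_0,\qquad\|Z_1\|\le2\|Z_0\|,\qquad\Pi Z_1=Z_1 .
\]
By \eqref{eq:B0}, each column of $\Omega^{1/2}Z_1$ has norm at most $C/\sqrt{\delta C_1}$. Since $\|\phi_i\|\le2$, the entries of $X^\top Z_1/\kappa=\Phi^\top\Omega^{1/2}Z_1$ are at most $1/16$ in absolute value when $C_1$ is large. The matrix $Z=(Z_0-Z_1)/\kappa$ has all three properties. \eop

\begin{lemma}\label{lem:hull}
Fix $\delta\in(0,1/2)$ and $k$, and let $n$ be large. For each $j$ and each $u\in\mathbb R^T$ with $\|u\|^2\le2(1-2\delta)\log n$, there is a probability vector $\gamma$ that vanishes on $\cS_j$, depends only on $u$ and $(g_i)_{i\notin\cS_j}$, and satisfies
\[
\Mean(G\gamma-u)(G\gamma-u)^\top\preceq n^{-\delta}I .
\]
\end{lemma}

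\textbf{Proof:} Write $u=\|u\|u_0$ with $\|u_0\|=1$, and let $N=\lceil n^\delta\rceil$. Each $u_0^\top g_i$ exceeds $\|u\|$ with probability at least $cn^{2\delta-1}/\sqrt{\log n}$. By Chernoff's bound, except with probability $\exp(-n^\delta)$, there are $N$ indices outside $\cS_j$ with $u_0^\top g_i\ge\|u\|$, and $N$ others with $u_0^\top g_i<0$.

On this event, take the first $N$ indices of each kind, and mix the uniform distributions on the two sets so that $u_0^\top G\gamma=\|u\|$. Otherwise let $\gamma$ be uniform on $N$ fixed indices outside $\cS_j$.

In both cases $\|\gamma\|^2\le1/N$, and $\gamma$ depends on $G$ only through $u_0^\top G$. Given $u_0^\top G$, the component of $G\gamma$ orthogonal to $u_0$ is therefore centered, with covariance at most $(I-u_0u_0^\top)/N$. The component of $G\gamma-u$ along $u_0$ vanishes outside the exceptional event. By Cauchy--Schwarz, its second moment is at most $n^{-\delta}$. \eop

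\end{document}
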